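\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Near-Linear Time Approximation Scheme for Scheduling Repairs in Electricity Distribution Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

After a disaster, $m$ crews must repair the $n$ damaged lines of a radial distribution network, and a customer regains power once its whole path to the source has been repaired. The aim is to minimize the total weighted energization time. Tan et al.\ gave a $(2-\frac1m)$-approximation for this problem. We obtain the ratio $1+\eps$ for every $\eps>0$ and any number of crews, deterministically and in time $O(n\log n)+2^{O(\eps^{-4}\log^3(1/\eps))}\,n$. Three further results accompany this scheme: (i) the problem is strongly $\mathcal{NP}$-hard for every fixed $m\ge2$, so the dependence on $1/\eps$ cannot be polynomial unless $\mathcal P=\mathcal{NP}$; (ii) meshed networks of bounded treewidth also admit a polynomial time approximation scheme; and (iii) already for treewidth two, the degree of that polynomial must grow with $1/\eps$ unless $\mathrm{FPT}=\mathrm{W}[1]$.

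\section*{Keywords}

Power restoration, Soft precedence constraints, Parallel machine scheduling, Efficient polynomial time approximation scheme, Configuration integer program, Treewidth

\section{Introduction}

A severe storm can damage many lines of a feeder at once. A customer then waits for every damaged line between it and the substation, but these lines may be repaired in any order and by several crews at the same time. Tan, Qiu, Das, Kirschen, Arabshahi and Wang~\cite{tan2017} modeled this as parallel machine scheduling with \emph{soft} precedence constraints. They proved that the problem is strongly $\mathcal{NP}$-hard when the number $m$ of crews is part of the input. They also proved that their \emph{conversion algorithm}, which uses an optimal single crew sequence as a priority list, is a $(2-\frac1m)$-approximation. A later paper~\cite{tan2019} carries this bound over to feeders with few switches and observes that it is tight for that algorithm. We are aware of no better ratio for any $m\ge2$.

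The problem should be told apart from several close relatives. A path with all weight at its far end gives makespan minimization, and a star gives $P\,||\sum w_jC_j$. Both have approximation schemes~\cite{hs,alon,sw,afrati}. Disjoint paths weighted at their ends give customer order scheduling~\cite{leung}. In none of these cases do two customers share a repair. With one crew and an arbitrary graph, one obtains the network construction or expanding search problem~\cite{ap}. Griesbach et al.~\cite{ghks} approximate it within $2e+\eps$, give an approximation scheme for Euclidean instances, and show that general graphs have none unless $\mathcal P=\mathcal{NP}$. Saito and Shioura~\cite{ss} give approximation schemes for some network repair problems with several crews, but their objective is the makespan.

Our main result, Theorem~\ref{thm:main}, replaces $2-\frac1m$ by $1+\eps$ on all radial networks. For fixed $\eps$ it keeps the $O(n\log n)$ running time of the conversion algorithm. The main obstacle is that the number of long repairs due by a given time cannot be rounded: $m$ repairs of length $t$ can be finished by time $t$, whereas $m+1$ need time $2t$. Tracking these numbers exactly takes time $n^{\mathrm{poly}(1/\eps)}$. We instead track, approximately, their deviation from precomputed fallback solutions. We then remove the entire error by switching to the fallbacks on a few cheap pieces of the tree.

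Several ingredients come from earlier work. Cutting time into shifted geometric windows follows Sitters~\cite{sitters}; see also~\cite{ghks}. Geometric rounding and configurations follow~\cite{hs,afrati}. Our dynamic program applies state trimming~\cite{ik} to a tree hierarchy in the style of Frederickson~\cite{fred}. Discarding a few elements to restore slightly violated budgets is a known device in multi-budget optimization~\cite{grsz}. Here no job can be discarded, which is why fallbacks are needed.

Section~\ref{sec:form} defines the problem and proves its hardness for a fixed number of crews. Section~\ref{sec:ip} expresses crew capacity by a small integer program. Section~\ref{sec:blocks} splits an instance into blocks with a bounded range of time scales, and Section~\ref{sec:scheme} schedules one block and proves the main theorem. Section~\ref{sec:mesh} treats meshed networks, which were left open in~\cite{tan2017}. Section~\ref{sec:concl} concludes.

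\section{Problem formulation}\label{sec:form}

We use the model of~\cite{tan2017}. The network $G=(N,L)$ is a tree rooted at the source, and $L^D\subseteq L$ is the set of damaged lines, also called \emph{jobs}. Let $n=|L^D|$. Job $j$ has a positive integer repair time $p_j$. It also has an integer weight $w_j\ge0$, the total importance of the nodes whose nearest damaged upstream line is $j$. There are $m$ identical crews. Each works on one job at a time without interruption, and travel times are ignored. We write $p(J)=\sum_{j\in J}p_j$.

Running times count arithmetic operations, including rounding down to an integer or a power of two, on numbers of length polynomial in the input length and $1/\eps$. In the proofs, $\eps=1/\lambda$ for an integer $\lambda\ge10$.

\subsection{Soft Precedence Constraints and Deadlines}

Write $i\preceq j$ if $i=j$ or $i$ lies upstream of $j$. This is the ancestor relation of a rooted forest $P$ on the jobs, the soft precedence graph. If $C_j$ is the completion time of job $j$, its \emph{energization time} and the \emph{harm} of the schedule are
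\[
E_j=\max_{i\preceq j}C_i,\qquad H=\sum_j w_jE_j .
\]
Let $H^*$ be the minimum harm. Since zero weights are allowed, the model includes that of~\cite{tan2019}: a group of lines that must be energized together becomes a chain with all its weight on the last job. We use the known bound as a starting point.

\begin{theorem}[\cite{tan2017}]\label{thm:conv}
The conversion algorithm returns a schedule of harm at most $(2-\frac1m)H^*$.
\end{theorem}

That algorithm takes $O(n\log n)$ time, since the single crew sequence can be found within this bound~\cite{ah}.

Call a vector $d$ of deadlines \emph{attainable} if some schedule has $C_j\le d_j$ for all $j$. By the earliest deadline rule, this holds exactly when the jobs can be assigned to crews so that, for every crew and every $t\ge0$, its jobs with $d_j\le t$ have total repair time at most $t$.

\begin{proposition}\label{prop:merge}
If $d$ and $d'$ are attainable, then so is the vector with entries $(1+\eps)\min\{d_j,d'_j/\eps\}$.
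\end{proposition}
\begin{proof}
Give job $j$ its crew in the schedule for $d$ if $d_j\le d'_j/\eps$, and its crew in the schedule for $d'$ otherwise. On any crew, the jobs with new deadline at most $t$ have total repair time at most $t/(1+\eps)+\eps t/(1+\eps)=t$.
\end{proof}

The next fact is a standard property of list scheduling~\cite{graham}.

\begin{proposition}\label{prop:shift}
A schedule of a job set $J$ can be changed, in time $O(|J|\log|J|)$ and without increasing any completion time, into one that ends by time $p(J)/m+\max_{j\in J}p_j$.
\end{proposition}
\begin{proof}
List the jobs by their start times $S_j$, and give each in turn to the crew that is free first. At most $m-1$ jobs listed before $j$ finish after $S_j$ in the old schedule. By induction the same holds in the new one, so $j$ starts by time $S_j$. It also starts by time $p(J)/m$, since no crew is idle before it starts.
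\end{proof}

\subsection{Complexity Analysis}

The single crew problem is solvable in polynomial time~\cite{tan2017}. An elementary reduction shows that a second crew already rules out a fully polynomial approximation scheme.

\begin{theorem}\label{thm:hard}
For every fixed $m\ge2$ the problem is strongly $\mathcal{NP}$-hard. Unless $\mathcal P=\mathcal{NP}$, it has no $(1+\eps)$-approximation that runs in time polynomial in the input length and $1/\eps$.
\end{theorem}
\begin{proof}
In \textsc{3-Partition} we are given $3q$ integers $\alpha_i\in(\beta/4,\beta/2)$ with sum $q\beta$, and must split them into $q$ groups of sum $\beta$. This is strongly $\mathcal{NP}$-hard~\cite{gj}. Create an isolated job with repair time and weight $\alpha_i$ for each $i$. Add $q$ chains, each with one job of length $1$ and $m-1$ jobs of length $\beta+1$. The last job of a chain has weight equal to the total length of the chain, and the others have weight $0$. Then
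\[
H\ \ge\ \sum_jp_jC_j\ \ge\ \frac1{2m}\Bigl(\sum_jp_j\Bigr)^2+\frac12\sum_jp_j^2\ =:\ H_0 .
\]
The first inequality is tight exactly when the jobs of each chain finish together. For the second, a crew with load $\Lambda$ and no idle time contributes $\frac12\Lambda^2$ plus half the sum of its squared job lengths. So it is tight exactly when the loads are equal and no crew idles before finishing.

A partition gives a schedule of harm $H_0$ with $q$ rounds of length $\beta+1$. In each round, one crew repairs a group and then the unit job of a chain, while the others repair the long jobs of that chain.

Conversely, suppose $H=H_0$. Each chain has one job on every crew, and these finish at a common time. Let these times be $T_1<\dots<T_q$, and put $T_0=0$. During $(T_{i-1},T_i]$ every crew performs exactly one chain job and fills the rest of the interval with isolated jobs. Since $m\ge2$, the interval has length at least $\beta+1$. The crew with the unit job therefore performs isolated jobs of total length at least $\beta$. As $\sum_i\alpha_i=q\beta$, these $q$ groups form a partition of the required kind.

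The last claim follows because $H^*$ is an integer bounded by a polynomial in $q\beta$.
\end{proof}

Zero weights are not essential here: one may replace each $w_j$ by $Ww_j+1$ with $W=n\,p(L^D)+1$.

\section{An integer programming test for crew capacity}\label{sec:ip}

The network plays no role in this section. We summarize a vector of deadlines by $\mathrm{poly}(1/\eps)$ numbers, which decide its attainability up to a factor $1+5\eps$. Time will later be rescaled, so repair times may be any positive rationals here.

\subsection{Levels and Usage}

Let $t_k=(1+\eps)^k/\eps$, and let $K$ be the largest index with $t_K\le2^{\lambda+1}\eps^{-3}$. The indices $0,\dots,K$ are called \emph{levels}, and $K=O(\eps^{-2})$.

If $p_j>1$, let $\bar p_j$ be $p_j$ rounded down to a power of $1+\eps$. Otherwise let $\bar p_j=p_j$. Job $j$ has \emph{class} $s\ge1$ if $\bar p_j=(1+\eps)^s$, and class $0$ if $\bar p_j\le1$. Thus its class is at most $k$ exactly when $\bar p_j\le\eps t_k$. A \emph{type} is a pair $(k,s)$ in which $k$ is a level, $s>k$ is an integer, and $(1+\eps)^s\le t_k$. The number $Q$ of types satisfies $K<Q=O(\eps^{-3}\log(1/\eps))$.

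Throughout this section, $x$ assigns to each job a level $x_j$ with $\bar p_j\le t_{x_j}$. Its \emph{usage} $(u(x),v(x))$ has one entry for each type and one for each level:
\begin{align*}
u_{k,s}(x)&=\bigl|\{j:\ j\text{ has class }s,\ x_j\le k\}\bigr|,\\
v_k(x)&=\sum\{\bar p_j:\ j\text{ has class at most }k,\ x_j\le k\}.
\end{align*}
Raising levels never increases the usage.

\subsection{Configurations}

A \emph{configuration} is a nonnegative integer vector $(g,h)$, indexed like the usage, such that
\begin{equation}\label{eq:conf}
h_{k'}+\sum_{s>k'}(1+\eps)^s\max_{i\le k}g_{i,s}\ \le\ (1+2\eps)t_k\qquad\text{for all }0\le k'\le k\le K .
\end{equation}
Here $g_{i,s}=0$ if $(i,s)$ is not a type. A real vector is \emph{packable} if it is entrywise at most a sum of $m$ configurations.

\begin{proposition}\label{prop:nec}
If the deadlines $t_{x_j}$ are attainable, then $(u(x),v(x)+m\mathbf 1)$ is packable.
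\end{proposition}
\begin{proof}
Take a schedule meeting the deadlines. For each crew, let $(g,h')$ be the usage of its own jobs, and put $h_k=\lceil h'_k\rceil+1$. The sum of the $m$ vectors $(g,h)$ dominates $(u(x),v(x)+m\mathbf 1)$. In~\eqref{eq:conf}, $h'_{k'}$ counts jobs of class at most $k'$, and the sum counts jobs of larger class. All these jobs have level at most $k$. The left side is therefore at most $t_k+2\le(1+2\eps)t_k$.
\end{proof}

\begin{algorithm}[ht]
\caption{Assigning jobs to crews, given one configuration $(g,h)$ per crew}\label{alg:assign}
\textit{Take the jobs in nondecreasing order of level. Let the current job have level $k$ and class $s$. If $s>k$, call it long and give it to a crew that has fewer than $g_{k,s}$ jobs of class $s$. If $s\le k$, call it short and give it to a crew whose jobs of class at most $k$ have total rounded length at most $h_k$. Each crew repairs its jobs in the order received.}
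\end{algorithm}

\begin{proposition}\label{prop:suf}
If the sum of the $m$ configurations dominates $(u(x),v(x))$, then Algorithm~\ref{alg:assign} returns a schedule with $C_j\le(1+5\eps)t_{x_j}$ for all $j$. On $\nu$ jobs it takes time $O(\nu+Qm)$.
\end{proposition}
\begin{proof}
When a long job is considered, $(k,s)$ is a type and fewer than $u_{k,s}(x)$ jobs of class $s$ have been assigned. When a short job is considered, the assigned jobs of class at most $k$ have rounded length at most $v_k(x)$. In both cases a suitable crew exists.

Fix a crew and a level $k$, and consider only the jobs of that crew with level at most $k$. Let $k'$ be the level of the last short job among them, or $k'=0$ if there is none. A later job of class at most $k'$ would also be short. Hence the jobs of class at most $k'$ have rounded length at most $h_{k'}+\eps t_{k'}$. The jobs of a class $s>k'$ are all long, since a short one would have level at least $s$. Their number is thus at most $\max_{i\le k}g_{i,s}$. By~\eqref{eq:conf}, the total rounded length is at most $(1+3\eps)t_k$. The true length is at most $(1+\eps)(1+3\eps)t_k\le(1+5\eps)t_k$.

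A crew that fails one of the tests keeps failing it. So one pass through the crews for each type and each level suffices.
\end{proof}

\begin{proposition}\label{prop:test}
In time $2^{O(Q/\eps)}\log(2m)$ one can decide whether a nonnegative vector is packable and, if so, find the multiplicities of $m$ suitable configurations.
\end{proposition}
\begin{proof}
By~\eqref{eq:conf}, the entries of a configuration are at most $\Delta=\lceil 2t_K\rceil=2^{O(1/\eps)}$, so all configurations can be listed in time $2^{O(Q/\eps)}$. Round the given vector up to integers, and reject it if an entry exceeds $m\Delta$. Configurations are closed under decreasing entries. We therefore need $m$ configurations whose sum equals the rounded vector. This is a system of $R=Q+K+2$ equations in nonnegative integer variables, one for each configuration.

Jansen and Rohwedder~\cite{jr} solve any such system with $R$ rows, distinct integer columns with entries at most $\Delta$ in absolute value, and right side $y$, in time $(R\Delta)^{O(R)}\log(\Delta+\|y\|_\infty)$. This gives the bound.
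\end{proof}

\section{Decomposition into blocks}\label{sec:blocks}

\subsection{Splitting the Job Set}

Let $\tau_j$ be the energization time of job $j$ under the conversion algorithm. The vector $\tau$ is attainable and nondecreasing along $P$, and $\sum_jw_j\tau_j\le2H^*$ by Theorem~\ref{thm:conv}.

For an offset $r\in\{0,\dots,\lambda-1\}$, let $a_j$ be the largest number of the form $2^{i\lambda-r}$, $i\in\mathbb Z$, that is at most $\tau_j$. As $r$ varies, $a_j$ runs through distinct powers of two, whose sum is at most $2\tau_j$. We can therefore choose $r$ so that
\begin{equation}\label{eq:offset}
\sum_jw_ja_j\le2\eps\sum_jw_j\tau_j\le4\eps H^* .
\end{equation}

A \emph{block} $J$ consists of all jobs with a common value $a_j=a$. With $b=2^\lambda a$, its jobs satisfy
\begin{equation}\label{eq:block}
a\le\tau_j<b,\qquad p_j\le b,\qquad p(J)\le mb .
\end{equation}
Since $\tau$ is monotone, a job lying between two comparable jobs of $J$ belongs to $J$. We regard the induced forest $P[J]$ as an instance with $m$ crews. Let $H^*(J)$ be its minimum harm, and let $B(J)=\sum_{j\in J}w_j\tau_j$. Restricting schedules to blocks shows that $H^*(J)\le B(J)$ and $\sum_JH^*(J)\le H^*$.

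\begin{proposition}\label{prop:concat}
Given a schedule of harm at most $H^*(J)+\eta B(J)$ for each block $J$, a schedule of harm at most $(1+2\eta+16\eps)H^*$ can be found in time $O(n\log n)$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:shift} and~\eqref{eq:block}, we may assume that each block's schedule has length at most $2b$. Run the blocks one after another in increasing order of $a$. The block with parameter $a$ starts by time $2a(1+2^{-\lambda}+2^{-2\lambda}+\cdots)\le4a$. All ancestors of its jobs lie in it or in earlier blocks. The harm is thus at most
\[
\sum_J\bigl(H^*(J)+\eta B(J)\bigr)+4\sum_jw_ja_j ,
\]
and~\eqref{eq:offset} gives the claim.
\end{proof}

\subsection{Labelings of a Block}

Fix a block $J$ and write $B=B(J)$. If $B=0$, every schedule is optimal. If $|J|\le m$, each job gets its own crew. We assume that neither case holds. Rescale time so that $a=\eps^{-2}$. Then $b=2^\lambda\eps^{-2}$ and $t_0=\eps a\le\eps\tau_j$ for all $j\in J$.

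Level $k$ is \emph{allowed} for job $j$ if $\bar p_j\le t_k\le2\tau_j/\eps$. A \emph{labeling} $x$ gives every job an allowed level, with $x_i\le x_j$ whenever $i\preceq j$. Its \emph{cost} is $c(x)=\sum_jw_jt_{x_j}$.

\begin{proposition}\label{prop:star}
There is a labeling $x^*$ whose deadlines $t_{x^*_j}$ are attainable and whose cost satisfies $c(x^*)\le H^*(J)+4\eps B\le2B$.
\end{proposition}
\begin{proof}
Let $E^*_j$ be the energization times in an optimal schedule of the block. The vector $d_j=(1+\eps)\min\{E^*_j,\tau_j/\eps\}$ is monotone, and it is attainable by Proposition~\ref{prop:merge}. Let $x^*_j$ be the least $k\ge0$ with $t_k\ge d_j$. Then
\[
p_j\le d_j\le t_{x^*_j}\le\max\{\eps\tau_j,(1+\eps)d_j\}\le2\tau_j/\eps<2^{\lambda+1}\eps^{-3}.
\]
So $x^*_j$ is an allowed level. Finally, $c(x^*)\le(1+\eps)^2H^*(J)+\eps B\le H^*(J)+4\eps B$.
\end{proof}

We turn $P[J]$ into one rooted tree $T$, with at most two children per vertex, by inserting $O(|J|)$ dummy vertices in the usual way. A dummy may take any level and contributes nothing to cost or usage. Every labeling extends to $T$: a dummy root gets level $0$, and any other dummy gets the level of its parent.

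\section{An approximation scheme for radial networks}\label{sec:scheme}

By Section~\ref{sec:ip}, it suffices to find a labeling with packable usage and cost close to $c(x^*)$. Proposition~\ref{prop:nec} leaves room for a small error in $v$, but none for an error in $u$. We first approximate the usage and then remove the error in $u$.

\subsection{A Linear Time Dynamic Program}

Consider any rooted tree of maximum degree three with a nonempty set of allowed levels at each vertex, and define labelings as above. An \emph{additive function} has the form $f(x)=\sum_jf_j(x_j)$ with $f_j\ge0$. It is a \emph{counter} if each $f_j$ takes values in $\{0,1\}$. Let $\|f\|=\sum_j\max_kf_j(k)$, where each maximum is over the allowed levels. For a vertex set $A$, the quantities $f(x|_A)$ and $\|f\|_A$ are the corresponding sums over $A$.

\begin{lemma}\label{lem:dp}
Suppose the tree has $\nu$ vertices. Let an additive function $f^0$, a further $R\ge1$ additive functions, and $0<\delta<1$ be given. For some $\Gamma=K^{O(1)}(2R/\delta)^{O(R)}$, one can compute in time $\Gamma\nu$ a list of at most $\Gamma\sqrt\nu$ labelings with the following property. For every labeling $y$, some listed $x$ satisfies $f^0(x)\le f^0(y)$ and, for each further function $f$,
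\[
|f(x)-f(y)|\le\begin{cases}\delta f(y)&\text{if $f$ is a counter,}\\ \delta\|f\|&\text{otherwise.}\end{cases}
\]
Each listed labeling is stored implicitly with its exact function values, and can be written out in time $O(\nu)$.
\end{lemma}
\begin{proof}
We build a sequence of partitions into connected parts, starting with singletons at stage $0$. Contracting the parts will always give a tree of maximum degree three. Suppose that this tree has $\nu_\ell\ge2$ vertices at stage $\ell$. At most $\nu_\ell/2-1$ of them have degree three, and these induce a forest. So at least $\nu_\ell/2$ edges have an end of degree at most two. Each such edge meets at most three other edges. A maximal matching among them therefore has size at least $\nu_\ell/8$. Merging the matched parts gives stage $\ell+1$ and keeps all degrees at most three. Thus $\nu_\ell\le(7/8)^\ell\nu$, and a part at stage $\ell$ has at most $2^\ell$ vertices. At most three of its vertices have a neighbor outside it; we call these its boundary.

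For each part $A$ we keep a table of labelings of $A$. At stage $0$ it holds all allowed levels. At stage $\ell\ge1$, form all monotone combinations of entries from the one or two parts that make up $A$. Put $\delta_\ell=\delta/(4\ell^2)$. The \emph{signature} of a combination $x$ consists of
\begin{itemize}
\item its levels on the boundary of $A$;
\item for each further function that is a counter, its value with all but the leading $\lceil\log_2(2/\delta_\ell)\rceil$ binary digits set to zero;
\item for each other further function $f$ with $\|f\|_A>0$, the number $\lfloor f(x)/(\delta_\ell\|f\|_A)\rfloor$.
\end{itemize}
For each signature keep one combination of least $f^0$, with its function values and pointers to its constituents. The output is the table of the last stage.

Fix a labeling $y$. We claim that the table of a part $A$ at stage $\ell$ has an entry that agrees with $y$ on the boundary and compares with $y|_A$ as follows. Its value of $f^0$ is no larger, each counter differs by a factor of at most $\prod_{i=1}^{\ell}(1+\delta_i)$, and each other function differs by at most $\sum_{i=1}^{\ell}\delta_i\|f\|_A$. This is clear at stage $0$. For the inductive step, combine the entries supplied for the constituent parts. The combination is monotone, because both ends of the joining edge are boundary vertices. Passing to the kept entry with the same signature preserves the boundary levels and does not increase $f^0$. It changes a counter by a factor of at most $1+\delta_\ell$, and another function by at most $\delta_\ell\|f\|_A$. This proves the claim. The error bounds follow from $\sum_i\delta_i\le\delta/2$ and $e^{\delta/2}\le1+\delta$.

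A table at stage $\ell\ge1$ has at most $(K+1)^3\,O(\ell^3/\delta)^R$ entries. Both its size and the time to build it are therefore at most
\[
K^{O(1)}(2\ell/\delta)^{O(R)}\ \le\ K^{O(1)}(2R/\delta)^{O(R)}\,(8/7)^{\ell/2}.
\]
Multiplying by $\nu_\ell\le(7/8)^\ell\nu$ and summing over $\ell$ gives the running time. At the last stage $(8/7)^\ell\le\nu$, which gives the length of the list.
\end{proof}

\subsection{Cutting the Tree into Cheap Pieces}

Return to the tree $T$ of a block. For a vertex set $X$, call the components of $T-X$ \emph{pieces}. Define
\[
\theta=\frac{\eps B}{Q},\qquad D=\Bigl\lceil\log_2\frac{2Q}{\eps^2}\Bigr\rceil,\qquad Z=\frac{2QD}{\eps},\qquad M=2Z+1 .
\]
A set of at most $Z$ vertices leaves at most $M$ pieces.

\begin{lemma}\label{lem:sep}
In time $2^{O(Z)}|J|$ one can compute a family $\mathcal X$ of $2^{O(Z)}$ vertex sets, each of size at most $Z$, such that for some $X\in\mathcal X$ every piece $A$ satisfies $c(x^*|_A)\le\theta$.
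\end{lemma}
\begin{proof}
Give job $j$ the mass $\mu_j=2w_j\tau_j/\eps$, and give dummies mass $0$. The total mass is $2B/\eps$, and $c(x^*|_A)\le\mu(A)$ for every $A$. Every connected set has a \emph{centroid}, a vertex whose removal leaves components of at most half its mass. Fix a deterministic linear time rule for finding one.

Start with a queue containing $T$. Repeatedly remove a set from the queue and either accept it as a piece or split it. To split it, put its centroid into $X$ and add the at most three remaining components to the queue. Let $\mathcal X$ consist of the outcomes of all runs with at most $Z$ splits. Such a run makes at most $3Z+1$ binary decisions, which gives the bounds on size and time.

Consider the run that splits $A$ exactly when $c(x^*|_A)>\theta$. A set at recursion depth $D$ has mass at most $2^{1-D}B/\eps\le\theta$, so it is not split. The sets split at any one depth are disjoint, so there are at most $c(x^*)/\theta\le2Q/\eps$ of them. Hence this run makes at most $Z$ splits.
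\end{proof}

A \emph{guess} is a set $X\in\mathcal X$ with an allowed level for each of its vertices, monotone on the edges inside $X$. Under a guess we fix these levels. We also remove from each neighbor of $X$ the levels that conflict with them, and abandon the guess if some vertex has no level left. The pieces can then be labeled independently of each other.

\subsection{The Algorithm and an Approximation Bound}

For each type $q=(k,s)$, the algorithm computes a \emph{fallback} labeling $z^q$, which is cheap on every piece and has a small value of $u_q$. The deviation of a labeling $x$ from it is measured by two counters:
\begin{align*}
u_q^+(x)&=\bigl|\{j\text{ of class }s:\ x_j\le k<z^q_j\}\bigr|,\\
u_q^-(x)&=\bigl|\{j\text{ of class }s:\ z^q_j\le k<x_j\}\bigr|.
\end{align*}
They satisfy
\begin{equation}\label{eq:dev}
u_q(x)=u_q(z^q)+u_q^+(x)-u_q^-(x).
\end{equation}
Put $\hat u_q(x)=u_q(x)-u_q^+(x)/M$, which is nonnegative. We apply Lemma~\ref{lem:dp} with
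\[
\delta=\min\Bigl\{\frac{\eps^2}{2Q},\ \frac1b,\ \frac1{3M}\Bigr\}.
\]
Since $\|c\|\le2B/\eps$ and $\|v_k\|\le p(J)\le mb$, we have
\begin{equation}\label{eq:delta}
\delta\|c\|\le\theta,\qquad\delta\|v_k\|\le m,\qquad2\delta\le(1-\delta)/M .
\end{equation}

\begin{algorithm}[ht]
\caption{Scheduling one block}\label{alg:block}
\itshape
Carry out Steps 1 and 2 for every guess, and then Step 3 once.
\begin{enumerate}
\item For each type $q$ and piece $A$, apply Lemma~\ref{lem:dp} to $A$ with $f^0=u_q$ and the further function $c$. Among the listed labelings of cost at most $2\theta$, choose one of least $u_q$. If there is none, abandon the guess. The choices for $q$, together with the guessed levels, form $z^q$.
\item Apply Lemma~\ref{lem:dp} to $T$ with $f^0=c$ and the further functions $u_q^+$, $u_q^-$ and $v_k$, for all $q$ and $k$. Call a listed labeling $x$ a candidate if $(\hat u(x),v(x))$ is packable.
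\item Take a cheapest candidate $x$, with its guess and fallbacks. For each $q$ with $u_q^+(x)>0$, let $A_q$ be a piece containing the most jobs counted by $u_q^+(x)$. Let $x'_j$ be the maximum of $x_j$ and all $z^q_j$ with $j\in A_q$. Run Algorithm~\ref{alg:assign} on $x'$ with the configurations found for $x$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:cand}
Algorithm~\ref{alg:block} finds a candidate of cost at most $c(x^*)$.
\end{proposition}
\begin{proof}
Consider the guess made of the set $X$ from Lemma~\ref{lem:sep} and the levels of $x^*$ on $X$. On each piece $A$, Lemma~\ref{lem:dp} lists a labeling whose value of $u_q$ is at most $u_q(x^*|_A)$ and whose cost is at most $\theta+\delta\|c\|\le2\theta$. So the guess is not abandoned, and $u_q(z^q)\le u_q(x^*)$. By~\eqref{eq:dev}, this means
\begin{equation}\label{eq:minus}
u_q^-(x^*)\le u_q^+(x^*).
\end{equation}

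Let $x$ be the labeling that Lemma~\ref{lem:dp} supplies for $y=x^*$ in Step 2. Then $c(x)\le c(x^*)$ and $v(x)\le v(x^*)+m\mathbf 1$. For every type $q$, equations~\eqref{eq:dev}, \eqref{eq:minus} and~\eqref{eq:delta} give
\begin{align*}
\hat u_q(x)&\le u_q(x^*)+\delta u_q^+(x^*)+\delta u_q^-(x^*)-\frac{1-\delta}{M}\,u_q^+(x^*)\\
&\le u_q(x^*)+\Bigl(2\delta-\frac{1-\delta}{M}\Bigr)u_q^+(x^*)\ \le\ u_q(x^*).
\end{align*}
By Proposition~\ref{prop:nec}, $x$ is a candidate.
\end{proof}

\begin{proposition}\label{prop:block}
Algorithm~\ref{alg:block} returns a schedule of the block with harm at most $H^*(J)+14\eps B$.
\end{proposition}
\begin{proof}
Replacing $x$ by $z^q$ on one piece gives a labeling, and the pointwise maximum of labelings is a labeling. Hence $x'$ is a labeling. Since $x'\ge x$, we have $v(x')\le v(x)$.

Let $q=(k,s)$. No job counted by $u_q^+(x)$ lies in $X$, because $x$ and $z^q$ agree there. So if there are such jobs, $A_q$ contains at least $u_q^+(x)/M$ of them. Each of these has $x_j\le k<x'_j$. It follows that $u_q(x')\le\hat u_q(x)$. The configurations found for $x$ therefore dominate the usage of $x'$.

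Each fallback costs at most $2\theta$ on each piece. By Propositions~\ref{prop:cand} and~\ref{prop:star},
\[
c(x')\le c(x)+2Q\theta\le H^*(J)+6\eps B .
\]
Proposition~\ref{prop:suf} and the monotonicity of $x'$ give $E_j\le(1+5\eps)t_{x'_j}$. Since $H^*(J)\le B$ and $\eps\le1/10$, the harm is at most
\[
(1+5\eps)\bigl(H^*(J)+6\eps B\bigr)\le H^*(J)+14\eps B .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
For every $0<\eps\le1/2$, every radial network with $n$ damaged lines and every number of crews, a schedule of harm at most $(1+\eps)H^*$ can be computed deterministically in time
\[
O(n\log n)+2^{O(\eps^{-4}\log^3(1/\eps))}\,n .
\]
\end{theorem}
\begin{proof}
Apply Algorithm~\ref{alg:block} to every nontrivial block. By Propositions~\ref{prop:block} and~\ref{prop:concat}, the combined schedule has harm at most $(1+44\eps)H^*$.

A block has $2^{O(Z)}(K+1)^Z$ guesses, where $Z=O(\eps^{-4}\log^2(1/\eps))$. Each use of Lemma~\ref{lem:dp} has $R=O(Q)$ and $\log(1/\delta)=O(1/\eps)$, so $\Gamma=2^{O(Q/\eps)}$. The pieces are disjoint, so the dynamic programs of one guess take time $2^{O(Q/\eps)}|J|$ in total. Step 2 tests $2^{O(Q/\eps)}\sqrt{|J|}$ vectors, each obtained from stored function values by~\eqref{eq:dev}. By Proposition~\ref{prop:test} and $m<|J|$, these tests also take time $2^{O(Q/\eps)}|J|$. Step 3 takes time $O(Q|J|)$.

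The blocks partition the jobs, so the total time is $O(n\log n)+2^{O(Z\log K)}n$. Running the algorithm with $1/\lceil44/\eps\rceil$ in place of $\eps$ completes the proof.
\end{proof}

\section{Meshed networks}\label{sec:mesh}

Now let $G=(N,L)$ be any connected graph with a source and node weights $w_j\ge0$. Node $j$ is energized at the first time $E_j$ at which intact or repaired lines join it to the source. The harm is again $\sum_jw_jE_j$. A normally open switch counts as an intact line. We contract the intact lines, adding up node weights, delete loops, and keep only a shortest line among parallel ones. This does not increase the treewidth. Sums over nodes below omit the source.

\subsection{An Approximation Scheme for Bounded Treewidth}

The lines serving a node are no longer known in advance, so we cannot partition the jobs. As in~\cite{sitters}, we solve a problem on the whole network for each window of time.

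Consider a window $[a,b]$ with $b=2^\lambda a$, and rescale time so that $a=\eps^{-2}$. A \emph{plan} is a subtree containing the source, with a level $x_l$ on each of its lines. The levels must be nondecreasing away from the source and satisfy $\bar p_l\le t_{x_l}\le b$. Put $e_j=t_{x_l}$ if $l$ is the parent line of node $j$ in the plan, and $e_j=\infty$ if $j$ is not in the plan. The \emph{charge} of the plan is $\sum_jw_j\phi(e_j)$, where
\[
\phi(t)=\begin{cases}\max\{0,t-a\}&\text{if }t\le b,\\ 2b-a&\text{if }t>b.\end{cases}
\]
Define $\tilde v(x)$ like $v(x)$, but with each summand rounded up to a multiple of $1/|L|$. Then $v(x)\le\tilde v(x)\le v(x)+\mathbf 1$. Call the plan \emph{feasible} if $(u(x),\tilde v(x))$ is packable. Let $E_j^*\ge1$ be the energization times of an optimal schedule, before rescaling; within a window they are rescaled with all other times.

\begin{proposition}\label{prop:window}
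For fixed $\eps$ and bounded treewidth, a feasible plan of charge at most $\sum_jw_j\phi((1+\eps)E_j^*)$ can be found in polynomial time.
\end{proposition}
\begin{proof}
Take a minimum spanning tree with respect to the optimal completion times. Its paths minimize the largest completion time, so $E^*_j$ is the largest completion time on the tree path to $j$. Keep the source and the nodes with $(1+\eps)E_j^*\le b$. Give the parent line of each kept node $j$ the least level $k$ with $t_k\ge E_j^*$. Then $e_j\le\max\{t_0,(1+\eps)E_j^*\}\le b$. This is a plan, and it is feasible by Proposition~\ref{prop:nec}. Its charge obeys the bound, since $\phi$ is nondecreasing, vanishes at $t_0$ and is constant above $b$.

It remains to find a feasible plan of least charge. Give each node other than the source a state. The state is either ``absent'' or consists of a parent line, an admissible level for that line, and a depth in $\{1,\dots,|N|\}$. Require the parent of a present node to be the source, or a present node with smaller depth and no larger level. Valid choices of states describe exactly the plans.

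Each node has polynomially many states, and each constraint involves two adjacent nodes. The charge and the vector $(u,\tilde v)$ are sums of terms that each depend on one node's state. For fixed $\eps$, this vector has a constant number of entries, each with polynomially many possible values.

Compute a tree decomposition of bounded width~\cite{bod} and process it from the leaves upward. For each bag, index a table by the states of its nodes and by the total contribution to $(u,\tilde v)$ of the nodes that occur only below it. Store the least charge of those nodes. The tables have polynomial size and yield a cheapest plan for every value of $(u,\tilde v)$. Proposition~\ref{prop:test} selects the cheapest feasible one.
\end{proof}

\begin{theorem}\label{thm:tw}
On networks of bounded treewidth, with the number of crews part of the input, the problem has a polynomial time approximation scheme.
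\end{theorem}
\begin{proof}
Fix an offset $r\in\{0,\dots,\lambda-1\}$. Put $a_i=2^{i\lambda-r}$, and let $I\ge0$ be least with $a_I\ge p(L)$. For $0\le i<I$, compute a plan for the window $[a_i,a_{i+1}]$ by Proposition~\ref{prop:window}. Let $e_j^i$ and $\phi_i$ be its times and charge function in the original time unit. Schedule each plan by Proposition~\ref{prop:suf}, in time at most $(1+5\eps)a_{i+1}$. Run these schedules in order, skipping lines already repaired, and then repair all remaining lines.

Let $i$ be the first window whose plan contains node $j$. If there is none, put $i=I$ and $e_j^I=a_I$. Then
\[
E_j\le(1+5\eps)\bigl(e^i_j+a_1+\dots+a_i\bigr)\le(1+5\eps)\Bigl(a_0+\sum_{\ell<I}\phi_\ell(e_j^\ell)\Bigr).
\]
For the second inequality, each window $\ell<i$ contributes $2a_{\ell+1}-a_\ell$, and window $i$, if $i<I$, contributes at least $e_j^i-a_i$. Summing over the nodes and using Proposition~\ref{prop:window}, we get
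\[
H\le(1+5\eps)\sum_jw_j\Bigl(a_0+\sum_{\ell<I}\phi_\ell\bigl((1+\eps)E_j^*\bigr)\Bigr).
\]

For $t\ge1$, the definition of $\phi_\ell$ gives
\[
a_0+\sum_{\ell<I}\phi_\ell(t)\le t+\sum_{\ell\ge1:\ a_\ell<t}a_\ell .
\]
Each power of two occurs in the last sum for at most one offset. That sum therefore averages at most $2\eps t$ over the $\lambda$ offsets. The best offset gives $H\le(1+5\eps)(1+2\eps)(1+\eps)H^*$.
\end{proof}

\subsection{Limits on the Running Time}

The degree of the polynomial in Theorem~\ref{thm:tw} depends on $\eps$. We show that this difference from Theorem~\ref{thm:main} is inherent.

\begin{theorem}\label{thm:w1}
Unless $\mathrm{FPT}=\mathrm{W}[1]$, there is no $(1+\eps)$-approximation for networks of treewidth two whose running time is a computable function of $\eps$ times a fixed polynomial in the input length.
\end{theorem}
\begin{proof}
Bin packing with unary item sizes $\alpha_1,\dots,\alpha_\nu$ and $\kappa$ bins of capacity $\beta$ is $\mathrm{W}[1]$-hard with parameter $\kappa$~\cite{jkms}. After adding unit items, we may assume $\sum_j\alpha_j=\kappa\beta$. For each bin $i=1,\dots,\kappa$, put $\pi_i=2\kappa+i$ and $\pi'_i=4\kappa+1-i$. These $2\kappa$ numbers are distinct and lie in $[2\kappa+1,4\kappa]$.

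Connect the following parts in series, starting at the source. The first is a path of \emph{frame} lines. For each $i$ it has $\beta$ lines of length $9\kappa-\pi_i$ and $\beta$ lines of length $9\kappa-\pi'_i$. Then, for each item $j$, there is a bundle of $\kappa$ parallel paths. Its $i$th path has $\alpha_j$ lines of length $\pi_i$ and $\alpha_j$ lines of length $\pi'_i$. The last node has weight $1$, all others have weight $0$, and there are $m=2\kappa\beta$ crews. This network is series-parallel and has polynomial size.

A path from the source to the last node corresponds to an assignment of items to bins. Since $\pi_i+\pi'_i$ does not depend on $i$, every such path has total repair time $9\kappa m$. To finish it by time $9\kappa$, every crew must have load exactly $9\kappa$. The $m$ frame lines have length at least $5\kappa$, so each crew repairs one. The time left to that crew is some $\pi_i$ or $\pi'_i$, which is too short for two lines. Hence the path can be finished by time $9\kappa$ exactly when it has $\beta$ lines of each length $\pi_i$ and $\pi'_i$. This happens exactly when every bin has load $\beta$.

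Thus $H^*=9\kappa$ if the items can be packed, and $H^*\ge9\kappa+1$ otherwise. Taking $\eps=1/(10\kappa)$ distinguishes the two cases.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have shown that the harm in a radial network can be approximated within $1+\eps$, for any number of crews, in $O(n\log n)$ time for each fixed $\eps$. This improves on the ratio $2-\frac1m$ of~\cite{tan2017,tan2019}. A fully polynomial scheme is impossible even for two crews unless $\mathcal P=\mathcal{NP}$. On meshed networks of bounded treewidth the ratio $1+\eps$ remains achievable in polynomial time, but not with an exponent independent of $\eps$ unless $\mathrm{FPT}=\mathrm{W}[1]$.

These are worst-case results. The factor depending on $\eps$ is far too large for operational use, and we report no numerical experiments. Reducing this factor, and allowing travel times between repair sites, remain open.

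\begin{thebibliography}{99}

\bibitem{ah} D.~Adolphson and T.~C. Hu. Optimal linear ordering. \emph{SIAM Journal on Applied Mathematics}, 25(3):403--423, 1973.

\bibitem{afrati} F.~Afrati et al. Approximation schemes for minimizing average weighted completion time with release dates. In \emph{Proceedings of FOCS}, 1999.

\bibitem{alon} N.~Alon, Y.~Azar, G.~J. Woeginger, and T.~Yadid. Approximation schemes for scheduling on parallel machines. \emph{Journal of Scheduling}, 1:55--66, 1998.

\bibitem{ap} I.~Averbakh and J.~Pereira. The flowtime network construction problem. \emph{IIE Transactions}, 44(8):681--694, 2012.

\bibitem{bod} H.~L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. \emph{SIAM Journal on Computing}, 25(6), 1996.

\bibitem{fred} G.~N. Frederickson. A data structure for dynamically maintaining rooted trees. \emph{Journal of Algorithms}, 24(1), 1997.

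\bibitem{gj} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{graham} R.~L. Graham. Bounds for certain multiprocessing anomalies. \emph{Bell System Technical Journal}, 45, 1966.

\bibitem{grsz} F.~Grandoni, R.~Ravi, M.~Singh, and R.~Zenklusen. New approaches to multi-objective optimization. \emph{Mathematical Programming}, 146, 2014.

\bibitem{ghks} S.~M. Griesbach, F.~Hommelsheim, M.~Klimm, and K.~Schewior. Improved approximation algorithms for the expanding search problem. arXiv:2301.03638, 2023.

\bibitem{hs} D.~S. Hochbaum and D.~B. Shmoys. Using dual approximation algorithms for scheduling problems: theoretical and practical results. \emph{Journal of the ACM}, 34(1), 1987.

\bibitem{ik} O.~H. Ibarra and C.~E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. \emph{Journal of the ACM}, 22(4), 1975.

\bibitem{jkms} K.~Jansen, S.~Kratsch, D.~Marx, and I.~Schlotter. Bin packing with fixed number of bins revisited. \emph{Journal of Computer and System Sciences}, 79(1), 2013.

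\bibitem{jr} K.~Jansen and L.~Rohwedder. On integer programming, discrepancy, and convolution. arXiv:1803.04744. Preliminary version in \emph{Proceedings of ITCS}, 2019.

\bibitem{leung} J.~Y.-T. Leung, H.~Li, and M.~Pinedo. Approximation algorithms for minimizing total weighted completion time of orders on identical machines in parallel. \emph{Naval Research Logistics}, 53(4), 2006.

\bibitem{ss} Y.~Saito and A.~Shioura. Polynomial-time approximation schemes for a class of integrated network design and scheduling problems with parallel identical machines. IPSJ SIG Technical Report, 2022.

\bibitem{sitters} R.~Sitters. Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. arXiv:1307.4289, 2013.

\bibitem{sw} M.~Skutella and G.~J. Woeginger. A PTAS for minimizing the total weighted completion time on identical parallel machines. \emph{Mathematics of Operations Research}, 25(1), 2000.

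\bibitem{tan2019} Y.~Tan, A.~K. Das, P.~Arabshahi, and D.~S. Kirschen. Post-disaster repair scheduling in partially automated electricity distribution networks. arXiv:1906.06461, 2019.

\bibitem{tan2017} Y.~Tan, F.~Qiu, A.~K. Das, D.~S. Kirschen, P.~Arabshahi, and J.~Wang. Scheduling post-disaster repairs in electricity distribution networks. arXiv:1702.08382, 2017.

\end{thebibliography}
\end{document}
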